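# Exact Asymptotics of the Excess Minimum Risk of Quantized Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a target $Y$ with $d+1$ values is estimated from an $M$-valued degraded version $Z$ of a feature $X$, and that $Z$ must be chosen before the loss function is known. Let $\delta_M$ be the smallest excess minimum risk that can be guaranteed simultaneously over a class of losses. We determine $\lim M^{2/d}\delta_M$ for every joint distribution of $(X,Y)$. The result covers bounded losses, losses with target-dependent ranges, and Le Cam's deficiency. For losses of unit oscillation, the limit equals $c_d\exp(-D/d)$, where $D$ is the Rényi divergence of order $d/(d+1)$ between the law of the posterior and the uniform law on the simplex. The extremal loss is an optimal transport potential. We also find the asymptotic price of not knowing the loss. It is a factor depending only on $d$, which equals $3$ for two labels, equals $14/5$ for three labels, and tends to $2$ as $d\to\infty$. Shared randomness removes this factor.

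## 1. Introduction

Replacing a feature $X$ by a degraded version $Z$ raises the Bayes risk of estimating a target $Y$. The increase is called the excess minimum risk. In this paper we find its exact asymptotic value when $Z$ is the best finite description of $X$ that has to serve all loss functions at once.

Following work of Xu and Raginsky [1] on Bayesian learning, Györfi *et al.* [2] bounded the excess minimum risk, uniformly over a class of losses, by a multiple of $\sqrt{I(Y;X)-I(Y;Z)}$. Omanwar *et al.* [3] obtained bounds based on the Rényi divergence, the $\alpha$-Jensen–Shannon divergence and Sibson's mutual information, for $\alpha\in(0,1)$. These results certify that a given $Z$ is nearly lossless. They do not say how small the excess can be made, or which information measure determines it.

We answer both questions for a target with $d+1$ values, in the limit of fine quantization. Let $\mu$ be the law of the posterior $P_{Y|X}$, and let $f$ be the density of its absolutely continuous part. Theorem 1 states, with no assumption on $\mu$, that

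$$\lim_{M\to\infty}M^{2/d}\delta_M=\kappa_d\,\sup_{\phi}\big\|f\,(\det\nabla^2\phi)^{1/d}\big\|_{d/(d+2)} .$$

Here $-\phi$ ranges over the conditional Bayes risk functions of the losses, and $\kappa_d$ depends only on $d$. Theorem 2 shows that $\kappa_d$ is replaced by the classical quantization constant if the loss is known in advance. Theorem 3 evaluates the supremum through a Rényi divergence for losses of unit oscillation. Theorem 4 computes $\kappa_d$ for $d=1$, $d=2$ and $d\to\infty$. In contrast, when $f\neq0$, the bounded-loss estimates of [2, 3] cannot certify any order below $M^{-1/d}$ (Remark 1).

The closest earlier results concern one fixed loss. For logarithmic loss, Tal [4] and Kartowsky and Tal [5] found the worst-case order $M^{-2/d}$. Zador's theorem [6, 7] gives the exact constant for quadratic distortion. It was extended to a fixed smooth Bregman divergence by Liu and Belkin [8] and by Boutoille and Pagès [9]; Gruber [10] has analogous formulas for smooth convex bodies. In dimension one, Lemaire *et al.* [11] proved $O(M^{-2})$ bounds for Lipschitz convex functions and regular densities. A different universality problem, over quadratic metrics for a Gaussian source, is studied in [12]. In our problem the loss is chosen after the quantizer, so it can place kinks inside individual cells. The Taylor expansion behind the fixed-loss theory then fails, and the constant changes.

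We borrow several ideas. The Lagrangian formulation follows Gray *et al.* [13]. The auxiliary Lemma 1 combines Dudley's pigeonhole argument for convex sets [14] with a minimax selection of pairs in the spirit of Chazelle and Welzl [15]. The linear change of variables in Lemma 3 is related to the whitening argument of Zamir and Feder [16]. Defining $\kappa_d$ by a periodic cell problem follows the pattern of homogenization theory.

Section 2 sets up the problem and states the standard facts that we use. Section 3 contains the results and their proofs. Examples are given in Section 4, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Problem Setup

Let $Y$ take each of the values $0,\dots,d$ with positive probability, where $d\ge1$, and let $X$ be a random vector. The posterior $\pi(X)=(\mathbb P(Y=y|X))_{y=1}^d$ lies in the simplex $\Delta\subset\mathbb R^d$ with vertices $e_0=0,e_1,\dots,e_d$. Its law is $\mu$, and $f$ is the Lebesgue density of the absolutely continuous part of $\mu$.

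For a bounded loss $l(y,a)$ with an arbitrary action set, let $L_l^*(Y|X)=\inf_g\mathbb E\,l(Y,g(X))$. We identify $l$ with the closure $V\subset\mathbb R^{d+1}$ of its set of loss vectors $l(\cdot,a)$. Let $a_v$ be the affine function on $\mathbb R^d$ with $a_v(e_y)=-v_y$, and put $\phi_V=\max_{v\in V}a_v$. Then $L_l^*(Y|X)=-\mathbb E\,\phi_V(\pi(X))$.

**Definition 1.** A class $\mathscr L$ of losses is *admissible* if it is compact in the Hausdorff metric, contains a ball, and is closed under taking nonempty closed subsets, convex hulls and averages $(1-t)V+tV'$, $0\le t\le1$.

For such a class, $\mathcal F=\{\phi_V:V\in\mathscr L\}$ is convex, uniformly Lipschitz, and compact under locally uniform convergence. We study

$$\delta_M=\inf_Z\ \sup_{l\in\mathscr L}\big[L_l^*(Y|Z)-L_l^*(Y|X)\big],$$

where $Y\to X\to Z$ is a Markov chain and $Z$ takes at most $M$ values. The following classes are admissible.

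- For $1\le p\le\infty$, the class $\mathscr L_p$ consists of the losses with $0\le l(y,a)\le\sigma(y)$ for some $\sigma$ with $\|\sigma(Y)\|_p\le1$. Thus $\mathscr L_\infty$ is the class of $[0,1]$-valued losses, and $\mathscr L_2$ allows target-dependent ranges as in the examples of [3]. For $\mathscr L_1$, the randomization criterion [17] shows that the supremum above is Le Cam's deficiency $\inf_R\max_y\mathrm{TV}(RP_{Z|Y=y},P_{X|Y=y})$, where $R$ ranges over Markov kernels.
- The class $\mathscr L_{\rm osc}$ consists of the $[0,2]$-valued losses with $|l(y,a)-l(y',a)|\le1$ for all $y,y',a$. The proof of Theorem 3 shows that the restriction to $[0,2]$ is only a normalization.

### 2.2 Definitions

We write $|S|$ for the volume of a set and $|\nu|$ for the mass of a measure. The volume of the unit ball is $\omega_d$. We put $U=[0,1]^d$, $q_H(x)=\frac12x^{\mathsf T}Hx$, $q=q_I$, $\langle A,H\rangle=\operatorname{tr}AH$ and $s=d/(d+2)$. Constants $C$ depend only on $d$ and $\mathscr L$. With $c_0=\min_{t>0}(t^{-2}+t^d)$, we have

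$$\min_{h>0}\,(ah^{-2}+bh^d)=c_0\,(ab^{2/d})^s\qquad(a,b>0).\tag{1}$$

**Definition 2.** Let $\upsilon$ be the uniform law on $\Delta$. For $\alpha\in(0,1)$, the Rényi divergence of $\mu$ from $\upsilon$ is
$$D_\alpha(\mu\|\upsilon)=\frac1{\alpha-1}\log\int_\Delta f^\alpha\,(d!)^{1-\alpha}\,dx .$$

**Definition 3.** A *cell* is a nonzero finite measure $\nu$ on $\mathbb R^d$ with bounded support. If $b(\nu)$ is its barycenter, its *gap* is
$$J(\nu,\phi)=\int\phi\,d\nu-|\nu|\,\phi(b(\nu)).$$
A *quantizer* of a measure is a finite family $Q$ of cells whose sum is that measure. We write $\#Q$ for its size and $J(Q,\phi)=\sum_{\nu\in Q}J(\nu,\phi)$.

The gap is linear in $\phi$ and vanishes on affine functions. For convex $\phi$,

$$J(\nu,\phi)=\min\Big\{\int(\phi-a)\,d\nu:\ a\le\phi,\ a\text{ affine}\Big\}.\tag{2}$$

Hence the gap is nonnegative, superadditive and monotone in $\nu$.

A degradation $Z$ defines the quantizer $Q$ of $\mu$ with cells $\mathbb P(\pi(X)\in\cdot\,,Z=z)$, and every quantizer arises in this way. By the Markov property, the excess minimum risk is $J(Q,\phi_V)$. Therefore
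$$\delta_M=\inf_{\#Q\le M}\ \max_{\phi\in\mathcal F}J(Q,\phi).$$
We use this formula for every finite measure $\mu$ on $\Delta$, and put

$$\Theta_h(\mu)=\min_M\,\big(h^{-2}\delta_M+h^dM\big),\qquad h>0 .$$

This functional is subadditive and monotone in $\mu$.

**Definition 4.** A *periodic quantizer* consists of a lattice $\Gamma\subset\mathbb R^d$, a bounded Borel fundamental domain $W$, and a quantizer $Q$ of Lebesgue measure on $W$. Put $n_Q=\#Q/|W|$ and, for $H\succeq0$,
$$F_Q(H)=|W|^{-1}\sup\{J(Q,u):\ u\text{ convex},\ u-q_H\text{ is }\Gamma\text{-periodic}\}.$$
We define
$$\kappa_d=\inf_Q\, n_Q^{2/d}F_Q(I),\qquad\gamma=c_0\kappa_d^{\,s}.$$

The classical counterpart of $\kappa_d$ is $z_d=\inf_Q(\#Q)^{2/d}J(Q,q)$, where $Q$ ranges over quantizers of Lebesgue measure on $U$. It is half of Zador's constant. It is known [7] that

$$z_1=\frac1{24},\qquad z_2=\frac5{36\sqrt3},\qquad z_d\ge\frac{d}{2(d+2)}\,\omega_d^{-2/d}.\tag{3}$$

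We also use four standard facts.

- **Alexandrov's theorem** [18]. The distributional Hessian $D^2\phi$ of a convex function is a positive semidefinite matrix measure. At almost every point, $\phi$ has a second-order Taylor expansion whose Hessian $H_\phi$ is the density of the absolutely continuous part of $D^2\phi$.
- **The Brenier–McCann theorem** [19, Chapters 2 and 4]. If all subgradients of a convex $\phi$ lie in a convex body $K$, then $\int\det H_\phi\le|K|$. For every compactly supported probability density $g$, there is such a $\phi$ whose gradient maps $g$ to the uniform law on $K$. It satisfies $\det H_\phi=|K|g$ almost everywhere on $\{g>0\}$.
- **The minimax theorem** [20]. Suppose that $\Psi(A,\phi)$ is convex in $A$ on a convex set, and concave and upper semicontinuous in $\phi$ on a compact convex set. Then $\inf_A\max_\phi\Psi=\max_\phi\inf_A\Psi$.
- **Komlós's theorem** [21]. A bounded sequence in $L^1(U;\mathbb R^n)$ has a subsequence whose Cesàro means converge almost everywhere.

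Finally, put
$$\Omega(f)=\sup_{\phi\in\mathcal F}\int_\Delta\big(f\,(\det H_\phi)^{1/d}\big)^s\,dx .$$
Since $\int\det H_\phi\le C$, Hölder's inequality gives

$$|\Omega(f)-\Omega(g)|\le\Omega(|f-g|)\le C\|f-g\|_1^s.\tag{4}$$

## 3. Asymptotics of the Excess Minimum Risk

The main task is to prove that $\Theta_h(\mu)\to\gamma\,\Omega(f)$ as $h\to0$. We first reduce to simple densities, and then prove matching upper and lower bounds.

### 3.1 Negligible Parts of the Posterior Law

**Lemma 1.** *Let $\nu$ be a finite measure on $U$.*

*(a) For every $M$, some quantizer $Q$ of $\nu$ with $\#Q\le M$ satisfies $J(Q,\phi)\le C|\nu|M^{-2/d}$ for all convex $1$-Lipschitz $\phi$.*

*(b) If $\nu$ is singular, the bound can be replaced by $o(M^{-2/d})$, uniformly in $\phi$.*

**Proof.** Assume $|\nu|=1$. Given a convex $1$-Lipschitz $\phi$ on $\mathbb R^d$, points $x_i$ and subgradients $g_i\in\partial\phi(x_i)$, put
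$$t_{ij}=\langle x_i-x_j,\,g_i-g_j\rangle\ge0 .$$
Say that $G\subset U$ has property $(\beta,n_0)$ if every such configuration of $n\ge n_0$ points of $G$ contains a pair $i\ne j$ with $t_{ij}\le\beta n^{-2/d}$.

*Step 1: finding pairs.* The points $x_i+g_i$ lie in a fixed ball, so two of them are within $Cn^{-1/d}$ of each other. Since $4\langle a,b\rangle\le|a+b|^2$, the cube $U$ has property $(C,2)$.

We claim that, for every $\beta>0$, a compact null set $E\subset U$ has a neighborhood $G$ in $U$ with property $(\beta,n_0)$ for some $n_0$. Take a bounded open set $O\supset E$ of small volume and put $D=\omega_d/|O|$. Let $\Phi$ be the Brenier potential from the uniform law on $O$ to that on the unit ball. Let $\psi$ be $q$ plus a fine mollification of $\Phi$. Then $H_\psi\succeq I$. By concavity of $\det^{1/d}$, we also have $\det H_\psi\ge D$ on a neighborhood $G$ of $E$.

For $x_i\in G$, put $H_i=H_\psi(x_i)$ and $y_i=\nabla\psi(x_i)+g_i$. Then $|y_i|\le C$ and $|x_i-x_j|\le|y_i-y_j|$. Let $r=C(n\sqrt D)^{-1/d}$, with $C$ large. For large $n$, a comparison of volumes shows that two of the ellipsoids $\{y:|H_i^{-1/2}(y-y_i)|\le r\}$ intersect. For this pair, with $\psi$ fixed and $n\to\infty$, we have $|x_i-x_j|=O(r)$. Hence $H_j=H_i+o(1)$ and
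$$y_i-y_j=H_i(x_i-x_j)+g_i-g_j+o(r).$$
It follows that
$$4t_{ij}\le\big|H_i^{1/2}(x_i-x_j)+H_i^{-1/2}(g_i-g_j)\big|^2\le9r^2=CD^{-1/d}n^{-2/d}.$$
The claim follows because $D$ can be made arbitrarily large.

*Step 2: merging.* Suppose that $G$ has property $(\beta,n_0)$. Suppose also that a quantizer contains $n\ge2n_0$ cells $\nu_i$ with barycenters $x_i\in G$ and masses at most $w$. We show that at least $n/16$ cells can be removed while increasing the gap by at most $C\beta wn^{1-2/d}$, simultaneously for all $\phi$.

For fixed $(g_i)$, extract pairs until fewer than $n/2$ points remain. This gives a matching with at least $n/4$ pairs and $\sum t_{ij}\le C\beta n^{1-2/d}$. The possible vectors $(g_i)$ form a compact convex set, and $t_{ij}$ is linear in them. By the minimax theorem, a single random matching with at least $n/4$ pairs satisfies the same bound in expectation for all $(g_i)$. Let $p_{ij}$ be the probability that it contains $\{i,j\}$.

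Split the indices into $I_0$ and $I_1$ so that pairs between the two parts carry at least half of the total weight. For $i\in I_0$, put $p_i=\sum_{j\in I_1}p_{ij}\le1$. Since $\sum p_i\ge n/8$, at least $n/16$ indices have $p_i\ge1/16$. Remove each of these cells by adding $(p_{ij}/p_i)\nu_i$ to $\nu_j$ for every $j\in I_1$.

Bound the gap of the enlarged cell $j$ by (2), using the supporting function $a_j$ at $x_j$ with slope $g_j$. Since $\phi(x_i)-a_j(x_i)\le t_{ij}$, the total gap increases by at most $16w\sum p_{ij}t_{ij}$, as required.

*Step 3: iteration.* Start from a partition with arbitrarily small gap. If there are $N>M\ge8$ cells, at least half of them have mass at most $2/N$. Step 2 with $G=U$ removes a fixed fraction of the cells at cost $CN^{-2/d}$. These costs sum geometrically, which proves (a). The case $M<8$ is trivial.

For (b), part (a) and inner regularity let us assume that $\nu$ is carried by a compact null set $E$. Fix $\beta<1$ and take $G$ from Step 1. We show inductively that, for large $M$, each stage with $N>M$ cells removes a fixed fraction of them at cost $C\beta N^{-2/d}$.

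By the induction hypothesis, the current quantizer has $J(Q,q)\le CM^{-2/d}$. Since $E$ has positive distance from $U\setminus G$, the cells with barycenter outside $G$ have total mass at most $\beta$ when $M$ is large. If there are at least $N/2$ such cells, then $N/4$ of them have mass at most $4\beta/N$, and we apply Step 2 with $U$. Otherwise, $N/4$ cells have barycenter in $G$ and mass at most $4/N$, and we apply Step 2 with $G$. The final gap is at most $C\beta M^{-2/d}$. ∎

Lemma 1 and subadditivity give

$$|\Theta_h(\mu)-\Theta_h(\mu')|\le C\|\mu-\mu'\|^s+h^d,\qquad\Theta_h(\nu)\to0\ \text{ for singular }\nu,\tag{5}$$

where $\|\cdot\|$ is the total variation norm. By (4) and (5), it suffices to treat measures with a *step density*. By this we mean a density that is a positive constant on each of finitely many disjoint closed cubes in $\Delta$, and zero elsewhere.

### 3.2 Upper Bound

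The next lemma transfers the periodic cell problem to arbitrary convex functions, including those that vary with the quantizer.

**Lemma 2.** *Let $Q$ be a periodic quantizer with $F_Q(H)\le\langle A,H\rangle$ for all $H\succeq0$, and let $S$ be a closed cube. Place a scaled copy of $Q$ on each tile $h(W+z)$, $z\in\Gamma$, and restrict to $S$. This gives a quantizer $Q_h$ of Lebesgue measure on $S$ with $\limsup_{h\to0}h^d\#Q_h\le n_Q|S|$. If convex functions $\phi_h$ converge locally uniformly to $\phi$, then*
$$\limsup_{h\to0}h^{-2}J(Q_h,\phi_h)\le\langle A,D^2\phi(S)\rangle .$$

**Proof.** The bound on $\#Q_h$ follows by counting tiles. Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near $S$. Put $H=\int\chi\,dD^2\phi$ and
$$u_h(x)=h^{d-2}|W|\sum_{z\in\Gamma}\chi(hz)\,\phi_h(hx+hz).$$
Then $u_h$ is convex, and $h^{-2}J(Q_h,\phi_h)\le|W|^{-1}J(Q,u_h)$ for small $h$.

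Write $\partial_au(x)=u(x+a)-u(x)$. For $a,b\in\Gamma$, shifting the summation index moves these differences onto $\chi$. Convergence of Riemann sums then gives, for every $x$,
$$\partial_a\partial_bu_h(x)\to\int(a^{\mathsf T}H_\chi b)\,\phi=a^{\mathsf T}Hb .$$
Subtract an affine function so that $u_h\ge0=u_h(0)$. Then $u_h(a)+u_h(-a)$ is bounded for each $a\in\Gamma$, so the functions $u_h$ are locally uniformly bounded. Every subsequence therefore has a further subsequence converging locally uniformly to a convex function $u$.

Put $w=u-q_H$. Since $\partial_a\partial_bw=0$, each $\partial_aw$ is periodic, and $w(x+na)=w(x)+n\,\partial_aw(x)$. Up to an affine function, $u(x+na)/n$ thus equals $u(x)/n+\partial_aw(x)$. Letting $n\to\infty$ shows that $\partial_aw$ is convex, and hence constant. These constants are additive in $a$, so $w$ is periodic after a linear function is subtracted. Consequently
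$$|W|^{-1}J(Q,u)\le F_Q(H)\le\langle A,H\rangle .$$
Letting $\chi$ decrease to $1_S$ completes the proof. ∎

**Lemma 3.** *If $\mu$ has a step density $f$, then $\limsup_{h\to0}\Theta_h(\mu)\le\gamma\,\Omega(f)$.*

**Proof.** Fix a periodic quantizer $Q$ and put $\kappa=n_Q^{2/d}F_Q(I)$. The function $F_Q$ is finite, positively homogeneous and superadditive. A supergradient $G$ at $I$ therefore satisfies
$$F_Q(H)\le\langle G,H\rangle,\qquad\operatorname{tr}G=F_Q(I).$$
We have $G\succ0$, because $J(Q,q_H)>0$ for every nonzero $H\succeq0$. Put $a=n_Q\sqrt{\det G}$. The inequality of arithmetic and geometric means gives $d\,a^{2/d}\le\kappa$.

The image $LQ$ of $Q$ under an invertible linear map $L$ has $n_{LQ}=n_Q/|\det L|$ and $F_{LQ}(H)=F_Q(L^{\mathsf T}HL)$. Given $A\succ0$ and a constant $c>0$, choose $L$ with $c\,LGL^{\mathsf T}=A$. Then

$$c\,F_{LQ}(H)\le\langle A,H\rangle,\qquad n_{LQ}=a\,c^{d/2}(\det A)^{-1/2}.\tag{6}$$

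Let $E$ be the support of $f$. For a continuous positive definite matrix field $A$ on $E$ and $\phi\in\mathcal F$, put
$$\Psi(A,\phi)=\int_E\langle A,dD^2\phi\rangle+a\int_Ef^{d/2}(\det A)^{-1/2}\,dx .$$

We first show that $\limsup\Theta_h(\mu)\le\sup_\phi\Psi(A,\phi)$. Cover all but volume $\eta$ of $E$ by finitely many small disjoint closed cubes $R\subset E$. Choose constant matrices $A_R$ with $A_R\preceq A\preceq(1+\eta)A_R$ on $R$. On $R$, tile with the quantizer in (6), taking the matrix $A_R$ and $c=f|_R$. By compactness of $\mathcal F$, the functions maximizing the total gap converge along subsequences, so Lemma 2 applies to them. Together with (5), this gives
$$\limsup\Theta_h(\mu)\le(1+\eta)^{d/2}\sup_\phi\Psi(A,\phi)+C(\eta\|f\|_\infty)^s .$$
Now let $\eta\to0$.

The function $\Psi$ is convex in $A$ and affine in $\phi$. It is upper semicontinuous in $\phi$ because $E$ is closed. The minimax theorem yields
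$$\limsup\Theta_h(\mu)\le\max_\phi\inf_A\Psi(A,\phi).$$

For $H\succ0$, taking $A=t^{-2}H^{-1}$ and using (1) gives
$$\inf_{A\succ0}\big[\langle A,H\rangle+af^{d/2}(\det A)^{-1/2}\big]\le c_0\big(\kappa f(\det H)^{1/d}\big)^s .$$
By monotonicity in $H$, this also holds for singular $H$.

For fixed $\phi$, choose a Borel field with finitely many values that nearly attains the integral of this pointwise infimum with $H=H_\phi$. Reset it to a small multiple of $I$ on a null set carrying the singular part of $D^2\phi$. Then approximate it in $L^1(dx+\operatorname{tr}D^2\phi)$ by continuous fields with values in the convex hull of its range. This shows that $\inf_A\Psi(A,\phi)\le c_0\kappa^s\Omega(f)$. Finally, let $\kappa\downarrow\kappa_d$. ∎

### 3.3 Lower Bound

A matching lower bound needs a single convex function that is adapted to the quantizer everywhere. Periodic functions chosen on neighboring cubes cannot simply be glued together. We make gluing possible by averaging them over many scales.

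**Lemma 4.** *Along a sequence $h\to0$, let $Q_h$ be a finite family of cells whose sum is at most Lebesgue measure on $U$. Suppose that their total mass tends to $1$ and that their largest diameter tends to $0$. Let $\mathcal V$ be the set of convex functions on $\mathbb R^d$ that equal $q$ outside $U$. Then*
$$\liminf_{h\to0}\Big[\sup_{v\in\mathcal V}h^{-2}J(Q_h,v)+h^d\#Q_h\Big]\ge\gamma .$$

**Proof.** Pass to a subsequence along which the lower limit is attained, and fix $\varepsilon\in(0,1)$.

*Step 1: periodic functions with evenly spread gaps.* Let $S\subset U$ be a dyadic cube of side $r$. Let $\mathcal P_S$ be the set of convex $u$ such that $u(0)=0$ and $u-q$ is $r\mathbb Z^d$-periodic. Convexity and periodicity bound each partial derivative of $u-q$ by $r$. Thus $\mathcal P_S$ is compact and convex, and its members are $Cr$-Lipschitz on $S$ up to a linear function.

By Lemma 1, any measure $\nu$ on $S$ has a quantizer $Q$ with at most $\lceil\varepsilon|S|h^{-d}\rceil$ cells such that $h^{-2}J(Q,u)\le\Lambda|\nu|$ for all $u\in\mathcal P_S$. Here $\Lambda=C\varepsilon^{-2/d}\ge1$ does not depend on $S$ or $h$.

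Let $\nu_1,\dots,\nu_n$ be the cells of $Q_h$ supported in the interior of $S$. Their total mass is $|S|-o(1)$. For $t\in[0,1]^n$, complete the cells $t_i\nu_i$ to a quantizer of Lebesgue measure on $S$ by quantizing the remainder as above. Definition 4 and (1) give, uniformly in $t$,
$$\max_{u\in\mathcal P_S}\sum_i\big[t_ih^{-2}J(\nu_i,u)+(1-t_i)\Lambda|\nu_i|\big]+h^dn\ge(\gamma-\varepsilon)|S|-o(1).$$
By the minimax theorem, one function $u_{h,S}\in\mathcal P_S$ works for all $t$.

Let $u_{h,m}$ equal $u_{h,S}$ on each dyadic cube $S$ of level $m$. Minimizing over $t$ and summing over these cubes gives, for each fixed $m$,

$$\sum_\nu\min\{h^{-2}J(\nu,u_{h,m}),\,\Lambda|\nu|\}+h^d\#Q_h\ge\gamma-\varepsilon-o(1).\tag{7}$$

The sum is over the cells supported in the interior of some cube of level $m$.

*Step 2: averaging over scales.* Along a diagonal subsequence, $u_{h,S}\to u_S\in\mathcal P_S$ for every dyadic $S$. Let $H_m=H_{u_S}$ on each cube $S$ of level $m$. By periodicity, $D^2u_S$ has mass $|S|I$ on a period. Hence $\int_SH_m\preceq|S|I$ for every dyadic cube $S$ of level at most $m$.

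By Komlós's theorem, the Cesàro means of a subsequence of $(H_m)$ converge almost everywhere to some $H$. Fatou's lemma gives $\int_SH\preceq|S|I$ for every dyadic $S$, so $H\preceq I$ almost everywhere.

Put $\eta=\varepsilon/\Lambda$. There is therefore a finite set $\mathcal M$ of levels such that the average $\bar H$ of $H_m$ over $m\in\mathcal M$ satisfies $\bar H\preceq(1+\varepsilon)I$ outside a set of volume less than $\eta$. Let $\bar u_h$ be the average of $u_{h,m}$ over $m\in\mathcal M$. On each cube of level $\max\mathcal M$, it is convex and converges uniformly to a convex function $\bar u$ with $H_{\bar u}=\bar H$.

*Step 3: gluing.* The *core* of a cube is the concentric cube with a fraction $1-\eta$ of its volume. Choose $b>0$ and a smooth function $\zeta$ on $U$ such that $H_\zeta\succeq-\varepsilon I$, $\zeta\ge b$ on the core, and $\zeta\le-b$ near $\partial U$. A small multiple of a fixed function has these properties. For a cube $R=x_R+rU$, put $\zeta_R(x)=r^2\zeta((x-x_R)/r)$.

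Call a dyadic cube $R$ of side $r$ *good* if there is a quadratic polynomial $p_R$ with Hessian at most $(1+\varepsilon)I$ such that $|\bar u-p_R|\le br^2/2$ on $R$. By Alexandrov's theorem, there is a level beyond $\max\mathcal M$ whose good cubes have total volume greater than $1-\eta$. Fix this level and define
$$v_h=q+\frac{\max\{0,\ \bar u_h-p_R+\zeta_R\}}{1+2\varepsilon}\ \text{ on each good }R,\qquad v_h=q\ \text{ elsewhere}.$$

For small $h$, the function $\bar u_h-p_R+\zeta_R$ is negative near $\partial R$ and positive on the core of $R$. Moreover, $(1+2\varepsilon)q-p_R+\zeta_R$ is convex on $R$. Thus $v_h$ is a maximum of two convex functions on $R$, and it equals $q$ near $\partial R$. Hence $v_h\in\mathcal V$. In addition, $(1+2\varepsilon)v_h-\bar u_h$ is convex on each good core.

The cells not supported in a good core have total mass at most $2\eta+o(1)$. They therefore contribute at most $2\varepsilon+o(1)$ to (7). Discard them, drop the truncation, and average (7) over $m\in\mathcal M$. This gives
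$$(1+2\varepsilon)h^{-2}J(Q_h,v_h)+h^d\#Q_h\ge\gamma-3\varepsilon-o(1).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Lemma 5.** *If $\mu$ has a step density $f$, then $\liminf_{h\to0}\Theta_h(\mu)\ge\gamma\,\Omega(f)$.*

**Proof.** Fix $V\in\mathscr L$ and a ball $B\in\mathscr L$ with center $v^*$. For $t\in(0,1)$ and a mollifier $\rho_\tau$ of radius $\tau$, put
$$\phi_0=(1-t)\,\phi_V*\rho_\tau+t\,a_{v^*}+\tau q,\qquad\Omega_0=\int\big(f(\det H_{\phi_0})^{1/d}\big)^s .$$
The tangent functions of $\phi_0$ at points of $\Delta$ have the form $a_v$, with $v$ within $O(\tau)$ of $(1-t)\operatorname{conv}V+tv^*$. Also, $(1-t)\operatorname{conv}V+tB\in\mathscr L$. If $\tau$ is small compared with $t$, we obtain the following property.

(∗) Every convex $\phi$ for which $\phi-\phi_0$ has sufficiently small supremum norm and Lipschitz constant agrees on $\Delta$ with a member of $\mathcal F$.

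We have $H_{\phi_0}\succeq(1-t)H_{\phi_V}*\rho_\tau$. By Fatou's lemma, $V$, $t$ and $\tau$ can be chosen so that $\Omega_0$ is arbitrarily close to $\Omega(f)$. It remains to prove that $\liminf\Theta_h(\mu)\ge\gamma\Omega_0$.

Fix $\varepsilon>0$. Subdivide the support of $f$ into cubes on which $H_{\phi_0}$ is nearly constant, and pack these cubes with small parallelepipeds. For arbitrarily small $r$, this gives finitely many disjoint closed sets $R_j=x_j+rH_j^{-1/2}U$. On $R_j$, the density equals a constant $f_j$ and $0\prec H_j\prec H_{\phi_0}$. Moreover,
$$\sum_j\theta_j\ge\Omega_0-\varepsilon,\qquad\text{where }\theta_j=|R_j|\big(f_j(\det H_j)^{1/d}\big)^s .$$

Let $T_j(x)=r^{-1}H_j^{1/2}(x-x_j)$. For any $v_j\in\mathcal V$, the function
$$\phi=\phi_0+r^2\sum_j(v_j-q)\circ T_j$$
is convex, because $\phi_0-r^2q\circ T_j$ is convex near $R_j$. The functions $v-q$, $v\in\mathcal V$, are uniformly bounded and uniformly Lipschitz. Hence (∗) applies to all these $\phi$ once $r$ is small.

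Let $Q_h$ attain $\Theta_h(\mu)$ up to $o(1)$. By (5), $\tau J(Q_h,q)\le J(Q_h,\phi_0)=O(h^2)$. Restrict each cell to the ball of radius $\sqrt h$ about its barycenter. This discards mass $O(h)$ and increases no gap. For small $h$, each restricted cell meets at most one $R_j$.

Restrict the cells further to $R_j$, map them to $U$ by $T_j$, and divide them by $f_j|R_j|$. The resulting families $Q_{h,j}$ satisfy the hypotheses of Lemma 4. With $h_j=h\theta_j^{-1/d}$, we have
$$
\begin{aligned}
h^{-2}J(Q_h,\phi)+h^d\#Q_h&\ge\sum_j\big[h^{-2}f_j|R_j|r^2J(Q_{h,j},v_j)+h^d\#Q_{h,j}\big]\\
&=\sum_j\theta_j\big[h_j^{-2}J(Q_{h,j},v_j)+h_j^d\#Q_{h,j}\big].
\end{aligned}
$$
Maximizing over each $v_j$ and applying Lemma 4 gives $\liminf\Theta_h(\mu)\ge\gamma(\Omega_0-\varepsilon)$. ∎

### 3.4 The Limit Theorem

**Theorem 1.** *For every admissible class $\mathscr L$ and every joint distribution of $(X,Y)$,*
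$$\lim_{M\to\infty}M^{2/d}\delta_M=\kappa_d\,\sup_{\phi\in\mathcal F}\Big(\int_\Delta f^{\frac d{d+2}}(\det H_\phi)^{\frac1{d+2}}\,dx\Big)^{\frac{d+2}d}.$$
*The limit is unchanged if $Z$ is required to be a deterministic function of $X$.*

**Proof.** Denote the right side by $\lambda$. Lemmas 3 and 5, together with (4) and (5), give
$$\Theta_h(\mu)\to\gamma\Omega(f)=c_0\lambda^s$$
for every finite measure $\mu$ on $\Delta$. Let $M_h$ attain the minimum defining $\Theta_h$. If $\lambda=0$, take $h=M^{-1/d}$. Then $M_h=o(M)$, so $M^{2/d}\delta_M\le\Theta_h\to0$.

Suppose that $\lambda>0$. Let $t_0$ be the unique minimizer of $\lambda t^{-2}+t^d$; the minimum value is $c_0\lambda^s$. Taking $h=t_0M^{-1/d}$ gives $\liminf M^{2/d}\delta_M\ge\lambda$. In particular, every $\delta_M$ is positive, so $M_h\to\infty$. With $t_h=hM_h^{1/d}$, we have
$$t_h^{-2}M_h^{2/d}\delta_{M_h}+t_h^d\to c_0\lambda^s .$$
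This forces $t_h\to t_0$ and $M_h^{2/d}\delta_{M_h}\to\lambda$. Now take $h=(1+\varepsilon)t_0M^{-1/d}$. Then $M_h\sim(1+\varepsilon)^{-d}M$, and monotonicity of $\delta_M$ gives $\limsup M^{2/d}\delta_M\le(1+\varepsilon)^2\lambda$.

For the last assertion, put $m=\lfloor\varepsilon M\rfloor$. Quantize the nonatomic part of $\mu$ with $M-(d+2)m$ cells, and the atomic part with $m$ cells. By Lemma 1, the atomic part contributes $o(M^{-2/d})$. For a given measure, $J(Q,\phi)$ depends only on the masses and first moments of the cells.

On the nonatomic part, the Dvoretzky–Wald–Wolfowitz theorem [22] provides a partition with the same masses and first moments. On the atomic part, the allocations with prescribed masses and first moments form a compact convex set, defined by $(d+1)m$ linear constraints. An extreme point of this set splits at most $(d+1)m$ atoms. Giving each split atom its own cell increases no gap. We obtain a partition of $\Delta$ into at most $M$ sets, and it remains to let $\varepsilon\to0$. ∎

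We next compare $\delta_M$ with two easier problems. Let $\delta_M^\circ$ be defined like $\delta_M$ but with the supremum and infimum exchanged, so that $Z$ may depend on the loss. Let $\bar\delta_M$ be defined like $\delta_M$ but with a random seed, independent of $(X,Y)$, available to both the quantizer and the estimator.

**Theorem 2.** *For every $M$, $\delta_M^\circ=\bar\delta_M$. Moreover, $M^{2/d}\delta_M^\circ\to z_d\,\Omega(f)^{1/s}$. In particular, $\delta_M/\delta_M^\circ\to\kappa_d/z_d$ whenever $f\ne0$.*

**Proof.** The quantity $\bar\delta_M$ is the infimum of $\max_{\phi\in\mathcal F}\mathbb E\,J(Q,\phi)$ over random quantizers with at most $M$ cells. The equality therefore follows from the minimax theorem.

The corresponding Lagrangian $\bar\Theta_h$ is monotone, subadditive and at most $\Theta_h$, so it satisfies (5). By the proof of Theorem 1, it suffices to show that $\bar\Theta_h\to c_0z_d^s\Omega(f)$ for step densities.

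For the upper bound, shift the tiling of Lemma 2 by a uniform element of $hW$. Then $h^{-2}\mathbb E\,J(Q_h,\phi_h)\le|W|^{-1}J(Q,u_h)$, where now
$$u_h(x)=h^{-2}\int\chi(z)\,\phi_h(hx+z)\,dz .$$
The Hessian of $u_h$ converges locally uniformly to $H$. Thus Lemma 2 holds with $F_Q(H)$ replaced by $|W|^{-1}J(Q,q_H)$. The proof of Lemma 3 then applies with $z_d$ in place of $\kappa_d$.

For the lower bound, the families in Lemma 4 satisfy
$$\liminf\,[h^{-2}J(Q_h,q)+h^d\#Q_h]\ge c_0z_d^s .$$
Indeed, Lemma 1 covers the missing mass at Lagrangian cost $o(1)$, and then (1) and the definition of $z_d$ apply. Use this inequality in the proof of Lemma 5, with every $v_j=q$. The test function is then $\phi_0$ for all quantizers, so the resulting bound also holds for random ones. ∎

### 3.5 Rényi Divergence Based Formula

**Theorem 3.** *For the class $\mathscr L_{\rm osc}$ and every joint distribution of $(X,Y)$,*
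$$\lim_{M\to\infty}M^{2/d}\delta_M=c_d\exp\Big(-\frac1d\,D_{\frac d{d+1}}(\mu\|\upsilon)\Big),\qquad c_d=\kappa_d\Big(\frac{d+1}{d!}\Big)^{1/d}.$$
*If $f\ne0$, the supremum in Theorem 1 is attained by the Brenier potential from the density proportional to $f^{d/(d+1)}$ to the uniform law on*
$$K=\{(v_0-v_y)_{y=1}^d:\ v\in[0,1]^{d+1}\}.$$

**Proof.** An affine function has oscillation at most $1$ on $\Delta$ exactly when its slope lies in $K$. The set $K$ is the sum of $[-1,0]^d$ and the segment from $0$ to $(1,\dots,1)$, so $|K|=d+1$.

All subgradients of members of $\mathcal F$ lie in $K$. Conversely, let $\phi$ be convex with subgradients in $K$, normalized so that $\max_\Delta\phi=0$. Then $\phi\ge-1$ on $\Delta$. Its supporting functions at points of $\Delta$ therefore take values in $[-2,0]$ on $\Delta$. Hence $\phi$ agrees on $\Delta$ with a member of $\mathcal F$.

Put $\alpha=d/(d+1)$. Hölder's inequality gives
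$$\int f^{\frac d{d+2}}(\det H_\phi)^{\frac1{d+2}}\le\Big(\int f^\alpha\Big)^{\frac{d+1}{d+2}}|K|^{\frac1{d+2}}.$$
The stated Brenier potential has $\det H_\phi=|K|f^\alpha/\int f^\alpha$ almost everywhere on $\{f>0\}$, so it attains equality. Thus
$$\Omega(f)^{1/s}=\Big[(d+1)\Big(\int f^\alpha\Big)^{d+1}\Big]^{1/d}.$$
By Definition 2, $(\int f^\alpha)^{d+1}=e^{-D_\alpha(\mu\|\upsilon)}/d!$. ∎

Since $\frac12\mathscr L_{\rm osc}\subset\mathscr L_\infty\subset\mathscr L_{\rm osc}$, the same divergence governs bounded losses.

**Corollary 1.** *For $[0,1]$-valued losses, $\lim M^{2/d}\delta_M$ exists and lies between one half of the limit in Theorem 3 and that limit.*

**Remark 1.** Let $\tau=\mathbb E\,\mathrm{TV}(P_{Y|X},P_{Y|Z})$. Pinsker's inequality $D_\alpha\ge2\alpha\,\mathrm{TV}^2$ holds for $0<\alpha\le1$ [23]. It shows that, for $\|l\|_\infty=1$, the mutual information bound of [2] and the bounds of [3, Corollaries 1–3] are all at least $\tau/2$. If $f\ne0$ and $Z$ takes $M$ values, then $\tau\ge c(\mu)M^{-1/d}$, because $M$ balls of radius $\varepsilon M^{-1/d}$ have total volume $O(\varepsilon^d)$. Hence, for every choice of $\alpha$ and $Z$, those bounds are at least of the order of $\sqrt{\delta_M}$.

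### 3.6 The Price of Not Knowing the Loss

**Theorem 4.** *We have $\kappa_d\ge2z_d$ for all $d$, and*
$$\kappa_1=\frac18=3z_1,\qquad\kappa_2=\frac7{18\sqrt3}=\frac{14}5\,z_2,\qquad\kappa_d\sim2z_d\sim\frac d{2\pi e}\quad(d\to\infty).$$

**Proof.** Let $Q$ be a periodic quantizer and put $n=n_Q$. Let $\mathcal B$ be the set of all lattice translates of its barycenters, and let $u$ be the largest convex function with $u\le q$ on $\mathcal B$. This function is affine on each Delaunay cell of $\mathcal B$, and
$$(u-q)(x)=\min\ \tfrac12\sum_j\lambda_j|b_j-x|^2,$$
where the minimum is over convex combinations $x=\sum\lambda_jb_j$ with $b_j\in\mathcal B$. Thus $u-q$ is periodic and vanishes on $\mathcal B$, so

$$|W|F_Q(I)\ge J(Q,u)=J(Q,q)+\int_W(u-q).\tag{8}$$

Each term on the right is at least $\frac12\int_W\operatorname{dist}(x,\mathcal B)^2dx$. This is at least $|W|z_dn^{-2/d}$, as one sees by restricting the Voronoi partition of $\mathcal B$ to large cubes. Hence $\kappa_d\ge2z_d$.

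For $d=1$, an interval of length $t$ between neighboring points contributes $t^3/12$ to $\int(u-q)$. The mean of $u-q$ is therefore at least $1/(12n^2)$.

For $d=2$, subdivide the Delaunay cells periodically into triangles. There are at most $2n$ triangles per unit area. By Weitzenböck's inequality, a triangle with area $A$ and sides $a,b,c$ contributes
$$\frac{A(a^2+b^2+c^2)}{24}\ge\frac{A^2}{2\sqrt3}.$$
The mean of $u-q$ is therefore at least $1/(4\sqrt3\,n)$. Together with (3), these estimates give
$$\kappa_1\ge\frac1{24}+\frac1{12}=\frac18,\qquad\kappa_2\ge\frac5{36\sqrt3}+\frac1{4\sqrt3}=\frac7{18\sqrt3}.$$

Conversely, let $W$ be the Voronoi region of a lattice $\Gamma$, and let $Q$ have a single cell, so that $\mathcal B=\Gamma$. A competitor in the definition of $F_Q(I)$, normalized to vanish at $0$, equals $q$ on $\Gamma$. It is therefore at most $u$, and (8) is an equality. For $\mathbb Z$ and for the hexagonal lattice, the two terms of (8) take exactly the values displayed above. This determines $\kappa_1$ and $\kappa_2$.

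Finally, let $\Gamma$ have covolume $1$ and covering radius $R$. Then $q\le R^2/2$ on $W$. Every Delaunay cell has circumradius at most $R$, so also $u-q\le R^2/2$. Hence $\kappa_d\le R^2$. Rogers [24] proved that there are lattices with covering density $\omega_dR^d=e^{o(d)}$. Since $\omega_d^{-2/d}\sim d/(2\pi e)$, the last assertion follows from (3). ∎

## 4. Examples

**Example 1 (Le Cam deficiency for two hypotheses).** Let $d=1$ and $w=\phi''$. The tangent functions of $\phi$ show that $l(0,\cdot)$ and $l(1,\cdot)$ have ranges of length at least $\int_0^1xw\,dx$ and $\int_0^1(1-x)w\,dx$, respectively. Every integrable $w\ge0$ is realized with exactly these lengths. For $\mathscr L_1$, the constraint on $w$ is therefore $\int mw\le1$, where
$$m(x)=\mathbb P(Y=0)\,x+\mathbb P(Y=1)(1-x).$$
Theorems 1 and 4, together with Hölder's inequality and its equality case, give
$$\lim_{M\to\infty}M^2\delta_M=\frac18\Big(\int_0^1\sqrt{f/m}\;dx\Big)^2=\frac18\Big(\int_0^\infty\sqrt{\frac{g(r)}{1+r}}\;dr\Big)^2 .$$
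Here $g$ is the density of the absolutely continuous part of the law, under $Y=0$, of the likelihood ratio $dP_{X|Y=1}/dP_{X|Y=0}$. The last expression does not involve the prior, as must be the case for a deficiency.

For the Gaussian channel $X=(2Y-1)\theta+N$, where $\theta>0$ and $N$ is independent standard normal noise with density $\varphi$, the limit is
$$\frac\theta8\,e^{-\theta^2/2}\Big(\int_{\mathbb R}\sqrt{\frac{\varphi(x)}{\cosh\theta x}}\;dx\Big)^2 .$$

**Example 2 (the hardest feature).** By Theorem 3, the limit for $\mathscr L_{\rm osc}$ is largest exactly when the posterior is uniform on the simplex. Its value is then $c_d$. Theorem 4 gives
$$c_1=\frac14,\qquad c_2=\frac7{18\sqrt2},\qquad\lim_{d\to\infty}c_d=\frac1{2\pi}.$$
More generally, if $f\neq0$, the least number $M(\delta)$ of values that guarantees excess minimum risk at most $\delta$ satisfies
$$\log M(\delta)=\frac d2\log\frac{c_d}\delta-\frac12D_{\frac d{d+1}}(\mu\|\upsilon)+o(1)\qquad(\delta\to0).$$
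Thus half of the Rényi divergence is the number of nats saved relative to the hardest feature.

## 5. Conclusion

We determined the limit of $M^{2/d}\delta_M$ for every joint distribution with a finite target alphabet and every admissible class of losses. For losses of unit oscillation, one Rényi divergence of the posterior law gives the answer, and it gives the answer for bounded losses within a factor of two. Not knowing the loss costs a factor that depends only on the number of labels.

Several questions remain open. For singular posterior laws the limit is zero, and our results do not identify the true order of $\delta_M$. The exact value of $\kappa_d$ for $d\ge3$ is unknown, as is that of Zador's constant. It would also be of interest to treat entropy constraints on $Z$ and targets with infinitely many values.
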